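# Minimal-Time Deformation Control of a Plate with N In-domain Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast $N$ actuators can move an undamped plate exactly from one static shape to another. The plate occupies a planar domain $\Omega$ that is either smooth, with clamped or hinged edge, or a hinged rectangle. If no eigenfunction is invisible to the actuators, the minimal time is at least $|\Omega|/(2N)$ in normalized units. We prove that equality holds in two settings. On every such plate whose eigenvalues have multiplicity at most $N$, it holds after an arbitrarily small generic smooth perturbation of the actuators, supported in prescribed spots. On a hinged rectangle whose squared aspect ratio is irrational and not a Liouville number, it holds for point actuators at almost every placement. In both settings no nontrivial rest-to-rest motion exists in a shorter time, and every longer time admits a feedforward parametrization without modal truncation. The threshold for one point actuator is due to Haraux and Jaffard. Our main tool is a solvability theorem for vector-valued moment problems that requires no gap condition.

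## I. Introduction

This work concerns the deformation of a thin plate by finitely many actuators acting in its interior. The motivating device is the deformable mirror of adaptive optics, which must pass repeatedly between static shapes. We ask for the shortest time in which this can be done without residual vibration, and how that time depends on the number of actuators.

Badkoubeh, Zheng and Zhu [1] studied a one-dimensional model of such a mirror, an Euler-Bernoulli beam with several point actuators. They combine flatness-based planning with one feedback loop to approach the desired shape asymptotically. They identify the treatment of several in-domain inputs without early truncation as a main difficulty. A general account of flatness-based planning for distributed systems is given in [2].

A plate differs from a beam in that its natural frequencies have positive density, which imposes a speed limit. Haraux and Jaffard [3] found this limit for one point actuator, using the Beurling-Malliavin theory [4]. If the spectrum is simple and no eigenfunction vanishes at the actuator, finite combinations of modes can be controlled in any time greater than $|\Omega|/2$. No nonzero combination can be controlled in a time smaller than $|\Omega|/2$.

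With $N$ inputs one is led to vector exponentials $v_ne^{i\lambda_nt}$, $v_n\in\mathbb C^N$; see [5]. For separated frequencies of upper density $D$, Barhoumi, Komornik and Mehrenberger [6] showed that Ingham-type inequalities hold on intervals longer than $2\pi D$ and fail on intervals shorter than $2\pi D/N$. They reach the smaller value by taking the $v_n$ from an orthonormal basis, which splits the problem into $N$ scalar ones. Localized actuators do not generally decouple in this way, and the frequencies of a plate need not be separated. To our knowledge, it was not known whether such actuators can achieve the factor $1/N$.

We show that they can. Set
$$T_N=\frac{|\Omega|}{2N}.$$
For smooth clamped or hinged plates, and for hinged rectangles, we prove the following.

1. An array to which no eigenfunction is invisible has minimal time at least $T_N$ (Theorem 2).
2. Every array can be given minimal time at most $T_N$ by an arbitrarily small smooth perturbation supported in prescribed spots. If the eigenvalues have multiplicity at most $N$, the minimal time is then exactly $T_N$ (Theorem 10).
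3. On a hinged rectangle with irrational, non-Liouville squared aspect ratio, almost every array of $N$ point actuators has minimal time exactly $T_N$ (Theorem 11).

In these cases the threshold is half the area per actuator, even if all actuators lie in one small region. We do not settle the case of unperturbed point actuators on a general domain.

The proof rests on a lower bound for a block Vandermonde determinant. Such a bound only limits the number of small singular values of the observation map, but time invariance allows us to remove them at a negligible cost in time. The subsequent passage to all modes is a frequency-block argument in the spirit of Lebeau and Robbiano [7].

Section II introduces the model. Section III reduces the problem to a moment problem and proves the lower bound. Section IV solves the moment problem under a determinant condition, which Section V verifies for the two classes of actuators. Examples and conclusions follow in Sections VI and VII. Four auxiliary claims are proved in the appendices.

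## II. Model of the In-domain Actuated Plate

By a *plate* we mean a bounded connected open set $\Omega\subset\mathbb R^2$ of one of two kinds:

- the boundary is $C^\infty$ and is clamped ($w=\partial w/\partial\mathbf n=0$) or hinged ($w=\Delta w=0$);
- $\Omega$ is a rectangle with hinged boundary.

The displacement satisfies
$$w_{tt}+\Delta^2w=\sum_{j=1}^N\alpha_j(t)\,b_j,\qquad x\in\Omega,\ t>0, \tag{1}$$
with real inputs $\alpha=(\alpha_1,\dots,\alpha_N)$. The *array* $b=(b_1,\dots,b_N)$ consists of real finite measures on $\Omega$. Point actuators $b_j=\delta_{x^j}$ and smooth force profiles are both allowed.

Let $A=\Delta^2$ with the given boundary conditions. Let $(\varphi_n)_{n\ge1}$ be a real orthonormal eigenbasis, with $A\varphi_n=\omega_n^2\varphi_n$ and $0<\omega_1\le\omega_2\le\cdots$. Put $v_n=(\int\varphi_n\,db_j)_{j=1}^N$. The form domain of $A$ embeds in $C(\overline\Omega)$, so
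$$|v_n|\le C\omega_n. \tag{2}$$
For $\alpha\in L^2(0,T;\mathbb R^N)$, the solution $w=\sum w_n\varphi_n$ is defined by
$$\ddot w_n+\omega_n^2w_n=v_n\cdot\alpha. \tag{3}$$
The dot product is bilinear, and $\hat\psi(z)=\int\psi(t)e^{-izt}dt$. Constants $C,c>0$ never depend on the frequency cutoff $R$.

We use two published facts. The first is Weyl's law with remainder [8, Ch. 1]:
$$n_R:=\#\{n:\omega_n<R\}=\frac{|\Omega|}{4\pi}R+O(R^{1/2}). \tag{4}$$
In particular, a unit interval in $[0,R]$ contains $O(R^{1/2})$ frequencies. The second is the spectral inequality: for every nonempty open $O\subset\Omega$,
$$\|u\|_{L^2(\Omega)}\le Ce^{C\sqrt R}\|u\|_{L^2(O)},\qquad u\in\operatorname{span}\{\varphi_n:\omega_n<R\}. \tag{5}$$
See [7], [9] for the hinged case and [10, Theorem 1.3] for the clamped case. For rectangles, (4) is a lattice point count, and (5) follows by odd reflection from the same inequality on a flat torus.

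**Definition 1.** The *set point* of $a\in\mathbb R^N$ is the state $z_a=(A^{-1}\sum_ja_jb_j,\,0)$. The *minimal time* $T_{\min}(b)$ is the infimum of those $T$ for which every set point can be steered to every other by an input in $L^2(0,T;\mathbb R^N)$. We write $X_a$ for the set of states $(w,w_t)$ that differ from $z_a$ in finitely many modes.

**Definition 2.** An array is *nondegenerate* if no eigenfunction of $A$ is annihilated by all the $b_j$. It is *optimal* if the following hold for all $a,a'\in\mathbb R^N$.

(i) For $T>T_N$, every state of $X_a$ can be steered to every state of $X_{a'}$ by a smooth input equal to $a$ near $t=0$ and to $a'$ near $t=T$.

(ii) For $0<T<T_N$, if an $L^2$ input $\alpha$ steers a state of $X_a$ to a state of $X_{a'}$, then $a=a'$ and $\alpha\equiv a$.

An optimal array is nondegenerate and has $T_{\min}=T_N$.

**Remark 1.** Nondegeneracy means that the vectors $v_n$ belonging to one frequency are linearly independent. It therefore forces all multiplicities to be at most $N$.

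## III. Relating Deformation Control to a Moment Problem

### A. Moment Equations

Extend an input $\alpha$ by $a$ for $t<0$ and by $a'$ for $t>T$, and let $\psi=\dot\alpha$. This distribution is supported in $[0,T]$, and
$$\hat\psi(z)=iz\int_0^T\alpha(t)e^{-izt}dt+a'e^{-izT}-a.$$
For $\lambda=\pm\omega_n$, the deviation of mode $n$ from $z_a$ is measured by
$$q(t;a)=\dot w_n(t)+i\lambda\big(w_n(t)-\lambda^{-2}\,v_n\cdot a\big).$$
Integrating (3) gives
$$\hat\psi(0)=a'-a,\qquad v_n\cdot\hat\psi(\lambda)=i\lambda\big(e^{-i\lambda T}q(T;a')-q(0;a)\big). \tag{6}$$
Steering a state of $X_a$ to a state of $X_{a'}$ thus amounts to solving (6) with finitely many nonzero right-hand sides. For a transition from $z_a$ to $z_{a'}$, all the modal right-hand sides vanish.

### B. The Lower Bound

**Lemma 1.** *Let $b$ be nondegenerate. For $i=1,\dots,N$, let $\psi_i$ be a $\mathbb C^N$-valued distribution supported in $[0,\tau_i]$, with $v_n\cdot\hat\psi_i(\pm\omega_n)=0$ for all but finitely many $n$. If $F=\det(\hat\psi_1,\dots,\hat\psi_N)\not\equiv0$, then $\sum_i\tau_i\ge|\Omega|/2$.*

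*Proof.* At all but finitely many frequencies $\pm\omega$, the matrix has as many independent left null vectors as the multiplicity of $\omega$. So $F$ vanishes there to at least that order. With $L=\sum\tau_i$,
$$|e^{iLz/2}F(z)|\le C(1+|z|)^Ce^{L|\operatorname{Im}z|/2}.$$
Jensen's formula gives $\int_1^r2n_s\,ds/s\le Lr/\pi+O(\log r)$. By (4), the left side is $|\Omega|r/(2\pi)+o(r)$. ∎

**Theorem 2.** *Every nondegenerate array satisfies $T_{\min}(b)\ge T_N$.*

*Proof.* Let $T>T_{\min}(b)$. Apply Lemma 1 to the derivatives of inputs steering $z_0$ to $z_{e_1},\dots,z_{e_N}$ in time $T$, where $(e_j)$ is the standard basis. Here $F(0)=1$, so $NT\ge|\Omega|/2$. ∎

## IV. Solvability of the Moment Problem

Until Corollary 8, $(\omega_n)$ may be any positive nondecreasing sequence satisfying (4), and $(v_n)$ any sequence in $\mathbb R^N$ satisfying (2).

### A. A Determinant Condition

The *nodes* $(\lambda_\nu,v_\nu)$ are the pairs $(\omega_n,v_n)$ and $(-\omega_n,v_n)$ for $n\ge1$, together with $(0,e_1),\dots,(0,e_N)$. For large $R$, set
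$$\mathcal N_R=\{\nu:|\lambda_\nu|<R\},\qquad K=\#\mathcal N_R=2n_R+N,\qquad h=\frac{\pi}{R+1},\qquad\zeta_\nu=e^{ih\lambda_\nu}.$$

A *coloring* is a map $\gamma:\mathcal N_R\to\{1,\dots,N\}$, with classes $S_j=\gamma^{-1}(j)$. Define
$$\mathcal E(\gamma)=\sum\log^+\frac1{|\lambda_\mu-\lambda_\nu|},\qquad V(\gamma)=\prod|\zeta_\mu-\zeta_\nu|,$$
where the sum and product run over unordered pairs of distinct nodes of the same color. Let $\mathcal E_R=\min_\gamma\mathcal E(\gamma)\ge0$. This quantity accounts for the unavoidable loss caused by clustered frequencies.

For nonnegative integers $d_1,\dots,d_N$ with sum $K$, let $\mathcal D_R$ be the determinant of the matrix $(v_{\nu,j}\zeta_\nu^l)$. Its rows are indexed by $\nu\in\mathcal N_R$ and its columns by the pairs $(j,l)$ with $0\le l<d_j$. Laplace expansion and Vandermonde's formula give
$$\mathcal D_R=\sum_{\gamma:\ \#S_j=d_j}\epsilon(\gamma)\,V(\gamma)\prod_\nu v_{\nu,\gamma(\nu)}, \tag{7}$$
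where the factors $\epsilon(\gamma)$ have modulus one and do not depend on the vectors.

**Definition 3.** *Condition (D)* holds if, for all sufficiently large powers of two $R$, one can choose $(d_j)$ with $\max_jd_j=(1+o(1))K/N$ such that
$$\mathcal D_R\ne0,\qquad|\mathcal D_R|\ge\exp(-\mathcal E_R-R^{8/5}).$$

**Theorem 3.** *Assume (2), (4) and (D), and let $T>T_N$. For every finitely supported family $(y_\nu)$ there is $\psi\in C_c^\infty((0,T);\mathbb C^N)$ such that $v_\nu\cdot\hat\psi(\lambda_\nu)=y_\nu$ for all nodes $\nu$.*

The proof occupies the next two subsections.

### B. Observation of Finitely Many Modes

Let $\mathcal F_R$ be the span of the functions $v_\nu e^{i\lambda_\nu t}$, $\nu\in\mathcal N_R$. They are independent by (D). With $\rho=e^{-h}$, define
$$\|f\|_*=\sup_{t\ge0}e^{-t}|f(t)|,\qquad\|f\|_\rho^2=\sum_{l\ge0}\rho^{2l}|f(lh)|^2.$$
The next two claims are proved in Appendices A and B.

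**Claim 4.** *Let $P$ be a trigonometric polynomial in $m$ variables whose frequencies in each variable lie among $k+1$ consecutive integers. Suppose one coefficient has modulus at least $\beta$. For $0<\eta\le1$, we have $|P|\ge\beta(\eta/3)^{km}$ outside a subset of the torus of normalized measure at most $km\eta$.*

**Claim 5.** *The Gram determinant $\Gamma_R$ of the above basis of $\mathcal F_R$ for $\|\cdot\|_\rho$ satisfies $\Gamma_R^{1/2}\le\exp(-\mathcal E_R+CR\log R)$.*

**Proposition 6.** *Assume (D) and let $T_1>T_N$. For all sufficiently large $R$,*
$$\|f\|_*\le\exp(R^{5/6})\max_{[0,T_1]}|f|,\qquad f\in\mathcal F_R. \tag{8}$$

*Proof.* The spaces $\mathcal F_R$ increase with $R$. It therefore suffices to prove (8) for powers of two, with the constant $\exp(CR^{4/5}\log R)$. Put $k=\lceil R^{4/5}\rceil$.

*Step 1: there are few small singular values.* Writing $f^{(j)}$ for the components of $f$, set
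$$\|f\|_d^2=\sum_{j=1}^N\sum_{l<d_j}\rho^{2l}|f^{(j)}(lh)|^2\le\|f\|_\rho^2.$$
The singular values $\sigma_i$ of the identity from $(\mathcal F_R,\|\cdot\|_\rho)$ to $(\mathcal F_R,\|\cdot\|_d)$ are at most one. By (D) and Claim 5,
$$\prod_i\sigma_i=\rho^{\sum_jd_j(d_j-1)/2}\,|\mathcal D_R|\,\Gamma_R^{-1/2}\ge\exp(-2R^{8/5}).$$
So at most $k$ of them are smaller than $e^{-2k}$. Hence there is a subspace $\mathcal F'\subset\mathcal F_R$ of codimension at most $k$ on which $\|g\|_\rho\le e^{2k}\|g\|_d$.

*Step 2: a combination of translates lies in $\mathcal F'$.* Fix $f\in\mathcal F_R$, and let $M$ be the maximum of $|f|$ on $[0,(\max_jd_j+k)h]$. The space $\mathcal F_R$ is translation invariant, so we can choose $p_0,\dots,p_k$ with $\max|p_i|=1$ and
$$g=\sum_{i=0}^kp_if(\cdot+ih)\in\mathcal F'.$$
Then $\|g\|_\rho\le e^{2k}\sqrt K\,(k+1)M$. On the unit circle, with normalized measure, put
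$$G(z)=\sum_{l\ge0}(\rho z)^lf(lh),\qquad P(z)=\sum_{i=0}^kp_i(\rho z)^{-i}.$$
We have $\|G\|_{L^2}=\|f\|_\rho$ and
$$\sum_{l\ge0}(\rho z)^lg(lh)=P(z)G(z)-\sum_{i=0}^kp_i(\rho z)^{-i}\sum_{l<i}(\rho z)^lf(lh).$$
For large $R$ we have $\rho^{-k}\le2$, and so $\|PG\|_{L^2}\le e^{3k}M$.

*Step 3: division by $P$.* Each component of $G$ lies in the span of the functions $(1-\rho\zeta_\nu z)^{-1}$. This span has an orthonormal basis of at most $K$ elements, each equal to $\sqrt{1-\rho^2}\,(1-\rho\zeta_\nu z)^{-1}$ times a finite Blaschke product (the Takenaka-Malmquist basis). Therefore
$$|G(z)|^2\le K\frac{1+\rho}{1-\rho}\|G\|_{L^2}^2\le CR^2\|G\|_{L^2}^2.$$
By Claim 4, $|P|\ge(3R^3)^{-k}$ outside a set of measure at most $kR^{-3}$. For large $R$, that set carries at most half of $\|G\|_{L^2}^2$. It follows that
$$\|f\|_\rho\le\sqrt2\,(3R^3)^ke^{3k}M\le e^{Ck\log R}M.$$

Finally, (4) gives $(\max_jd_j+k+1)h\to T_N<T_1$. Apply the last estimate to $f(\cdot+s)$ for $0\le s\le h$, and note that $e^{-t}\le\rho^l$ for $t=lh+s$. This proves (8). ∎

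### C. Passage to All Modes

Fix a large $R$. By (4), we can choose $R_k\in[4^kR,4^kR+1]$, $k\ge0$, at distance at least $1/R_k$ from every $\lambda_\nu$. Set $R_{-1}=0$ and
$$Q_k=\{z\in\mathbb C:R_{k-1}\le|\operatorname{Re}z|\le R_k,\ |\operatorname{Im}z|\le1\}.$$
For a finite sum $f=\sum c_\nu v_\nu e^{i\lambda_\nu t}$, let $f_k$ be the part with $\lambda_\nu\in Q_k$. For an entire function $m$, put $m[f]=\sum m(\lambda_\nu)c_\nu v_\nu e^{i\lambda_\nu t}$. The following is proved in Appendix C.

**Claim 7.** *If $R$ is large, then for all $k\ge0$, $f\in\mathcal F_{R_{k+1}}$ and entire $m$,*
$$\|m[f_k]\|_*\le\exp(R_k^{2/3})\,\max_{Q_k}|m|\;\|f\|_*.$$

*Proof of Theorem 3.* Write $T=T_1+4\varepsilon$ with $T_1>T_N$ and $\varepsilon>0$. Choose $\chi\in C_c^\infty(-\varepsilon,\varepsilon)$ of Gevrey order less than $20/19$, with $\chi(0)=1$. Then $|\hat\chi(z)|\le C\exp(-|z|^{19/20})$ for $|\operatorname{Im}z|\le1$. Define
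$$g_k(t)=\chi(t)\frac{\sin(2R_kt)}{\pi t},\qquad m_k(z)=\hat g_k(z)=\frac1{2\pi}\int_{-2R_k}^{2R_k}\hat\chi(z-s)\,ds.$$
We have $m_k[f]=g_k*f$ and $\|g_k\|_{L^1}\le CR_k$. Since $\int_{\mathbb R}\hat\chi(z-s)\,ds=2\pi$,
$$|1-m_k|\le e^{-cR_k^{19/20}}\ \text{ on }Q_k,\qquad|m_k|\le e^{-cR_l^{19/20}}\ \text{ on }Q_l\quad(l\ge k+2). \tag{9}$$

Let $f$ be any finite sum, and put
$$M=\max_{[-\varepsilon,T_1+\varepsilon]}|f|,\qquad S=\max_k\exp(-R_k^{9/10})\|f_k\|_*<\infty.$$
All estimates below hold for every $k$ once $R$ is large, independently of $f$. Fix $k$ and consider
$$u=g_k*f-\sum_{l\ge k+2}m_k[f_l]\in\mathcal F_{R_{k+1}}.$$
Claim 7, applied to each $f_l$, and (9) give on $[0,T_1]$
$$|u|\le CR_kM+e^{T_1}S\sum_{l\ge k+2}\exp\big(R_l^{2/3}-cR_l^{19/20}+R_l^{9/10}\big)\le CR_kM+S.$$
The $k$th block of $u$ is $m_k[f_k]$. By Claim 7 and Proposition 6,
$$\|m_k[f_k]\|_*\le\exp\big(R_k^{2/3}+R_{k+1}^{5/6}\big)(CR_kM+S)\le\tfrac14\exp(R_k^{9/10})(M+S).$$
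Claim 7 and (9) also give $\|f_k-m_k[f_k]\|_*\le\frac12\|f_k\|_*$. Hence $S\le\frac12(M+S)$, that is, $S\le M$.

Each block ranges over a fixed finite-dimensional space. Thus $|c_\nu|\le C_\nu M$ for every node, with $C_\nu$ independent of $f$. By the Hahn-Banach and Riesz theorems, any finitely supported $(y'_\nu)$ has the form
$$y'_\nu=\int e^{i\lambda_\nu t}\,v_\nu\cdot d\mu(t)$$
for a $\mathbb C^N$-valued measure $\mu$ on $[-\varepsilon,T_1+\varepsilon]$.

Reflect $\mu$ by $t\mapsto T_1+2\varepsilon-t$. Then convolve it with a bump supported in $(-\varepsilon,\varepsilon)$ whose transform is nonzero at the finitely many $\lambda_\nu$ with $y_\nu\ne0$. The result $\psi$ lies in $C_c^\infty((0,T);\mathbb C^N)$. Each $v_\nu\cdot\hat\psi(\lambda_\nu)$ equals $y'_\nu$ times a known factor, which is nonzero when $y_\nu\neq0$. A suitable choice of $(y'_\nu)$ finishes the proof. ∎

**Corollary 8.** *An array satisfying (D) is optimal.*

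*Proof.* For (i), solve (6) by Theorem 3. The data at $\pm\omega_n$ are complex conjugates and the $v_n$ are real, so $\operatorname{Re}\psi$ is also a solution. Take $\alpha(t)=a+\int_0^t\operatorname{Re}\psi$.

For (ii), note that (i) implies nondegeneracy. Suppose an input as in (ii) has $\psi\ne0$. For $T'>T_N$, let $\psi_1,\dots,\psi_N$ correspond to transitions from $z_0$ to $z_{e_1},\dots,z_{e_N}$ in time $T'$. Their transforms form a basis over the field of meromorphic functions. One of them can therefore be replaced by $\hat\psi$ without making the determinant vanish identically. Lemma 1 gives $T+(N-1)T'\ge NT_N$. Letting $T'\downarrow T_N$ contradicts $T<T_N$. So $\psi=0$, and the extended input is constant. ∎

## V. Actuator Design and Motion Planning

We verify (D) by isolating a single term of (7). Call a family of colorings, one for each $R$, *balanced* if:

- the nodes $(\pm\omega_n,v_n)$ have the same color, denoted $\gamma(n)$, and $(0,e_j)$ has color $j$;
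- each class has $|\Omega||J|/(4\pi N)+O(R^{1/2})$ nodes in $J$, uniformly over intervals $J\subset(-R,R)$.

The choice $d_j=\#S_j$ then meets the size requirement in (D). The following is proved in Appendix D.

**Claim 9.** *(a) Balanced colorings satisfy $V(\gamma)\ge\exp(-\mathcal E(\gamma)-CR^{3/2}\log R)$.*

*(b) If all multiplicities are at most $N$, the cyclic coloring $\gamma(n)\equiv n\pmod N$ is balanced and satisfies $\mathcal E(\gamma)\le\mathcal E_R+C<\infty$.*

### A. Localized Actuators on an Arbitrary Plate

The next theorem expresses genericity through a one-dimensional probe, in the sense of prevalence [11].

**Theorem 10.** *Let $\Omega$ be a plate and let $O_1,\dots,O_N\subset\Omega$ be nonempty open sets. There are real profiles $b_j^*\in C_c^\infty(O_j)$ with the following property. For every array $b^0$ and all $s\in\mathbb R$ outside a set of Hausdorff dimension zero, the array $b=b^0+sb^*$ satisfies $T_{\min}(b)\le T_N$. If all eigenvalues of $A$ have multiplicity at most $N$, these arrays are optimal.*

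*Proof.* Assume first that the multiplicities are at most $N$. Let $\gamma$ be the cyclic coloring and $d_j=\#S_j$.

*Step 1: random profiles.* Take $0\le\chi_j\in C_c^\infty(O_j)$, equal to one on some disk, and independent standard Gaussian variables $\xi_{jm}$. Put
$$b_j^*=\chi_j\sum_{m\ge1}e^{-\sqrt{\omega_m}}\,\xi_{jm}\varphi_m.$$
By interior elliptic estimates and (4), these functions are almost surely smooth. Let $u\in\operatorname{span}\{\varphi_n:\omega_n<R\}$ be real with unit norm. The Cauchy-Schwarz inequality and (5) give
$$\operatorname{Var}\langle b_j^*,u\rangle\ge e^{-2\sqrt R}\sum_{\omega_m<R}\langle\chi_ju,\varphi_m\rangle^2\ge e^{-2\sqrt R}\langle\chi_ju,u\rangle^2\ge\varsigma^2,$$
where $\varsigma=e^{-C\sqrt R}$. Thus the Gaussian matrix $(v_{n,j})_{\omega_n<R,\,j\le N}$ has covariance at least $\varsigma^2I$. It has the law of $v'+\varsigma g$, where the entries of $g$ are independent standard Gaussians, independent of $v'$.

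*Step 2: the determinant is large.* Condition on everything except the variables $t_n=g_{n,\gamma(n)}$. By (7), $\mathcal D_R$ has degree at most two in each $t_n$. Only the coloring $\gamma$ contributes to the monomial $\prod t_n^2$, so its coefficient has modulus $\varsigma^{2n_R}V(\gamma)$.

A standard Gaussian variable lies within distance $\eta$ of one of two given complex numbers with probability at most $2\eta$. Outside that event, a quadratic with those roots is at least $\eta^2$ times its leading coefficient in modulus. Applying this to one variable at a time yields
$$\mathbb P\big(|\mathcal D_R|<(\varsigma\eta)^{2n_R}V(\gamma)\big)\le2n_R\,\eta.$$
Take $\eta=R^{-2}$. By the Borel-Cantelli lemma and Claim 9, almost surely, for all large powers of two,
$$|\mathcal D_R(b^*)|\ge\exp(-\mathcal E_R-CR^{3/2}\log R)>0. \tag{10}$$
Fix one smooth realization with this property.

*Step 3: perturbation of $b^0$.* The function $s\mapsto\mathcal D_R(b^0+sb^*)$ is a polynomial of degree $2n_R$ with leading coefficient $\mathcal D_R(b^*)$. Outside $2n_R$ intervals of length $2e^{-\sqrt R}$, its modulus is at least $e^{-2n_R\sqrt R}|\mathcal D_R(b^*)|$. The set of $s$ lying in these intervals for infinitely many powers of two has Hausdorff dimension zero. For every other $s$, (10) gives (D), and Corollary 8 applies.

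*Step 4: higher multiplicities.* If a frequency $\omega$ has multiplicity greater than $N$, leave its first $N$ labels at $\omega$. Move the others to distinct points slightly above $\omega$, by less than one, preserving the order of the sequence. Keep the vectors $v_n$ unchanged.

The modified sequence $(\tilde\omega_n)$ satisfies (2) and (4), and $\tilde\omega_n<R$ implies $\omega_n<R$. So Steps 1-3 establish (D) for it. For $T>T_N$, Theorem 3 provides a real $\psi$ with $\hat\psi(0)=a'-a$ and $v_n\cdot\hat\psi(\pm\tilde\omega_n)=0$. At each modified frequency $\omega$, the $N$ retained vectors form a basis, because $\mathcal D_R\neq0$. Hence $\hat\psi(\pm\omega)=0$, and (6) holds for all the original modes. ∎

### B. Point Actuators on a Rectangle

Recall that an irrational number $\vartheta$ is *non-Liouville* if $|q\vartheta-p|\ge c|q|^{-C}$ for all integers $p$ and $q\neq0$. Almost every real number and every algebraic irrational is of this kind.

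**Theorem 11.** *Let $\Omega=(0,L_1)\times(0,L_2)$ be hinged, with $L_1^2/L_2^2$ irrational and non-Liouville. For almost every $(x^1,\dots,x^N)\in\Omega^N$, the array $(\delta_{x^1},\dots,\delta_{x^N})$ is optimal. In particular, its minimal time is $L_1L_2/(2N)$.*

*Proof.* The modes are
$$\varphi_\kappa(x)=2|\Omega|^{-1/2}\sin(\kappa_1x_1)\sin(\kappa_2x_2),\qquad\omega_\kappa=|\kappa|^2,$$
where $\kappa=(\pi m_1/L_1,\pi m_2/L_2)$ and $m_1,m_2\ge1$ are integers. By the hypothesis on $L_1^2/L_2^2$, the frequencies of distinct modes below $R$ differ by at least $R^{-C}$.

Let $\xi_j$ be the unit vector at angle $(2j-1)\pi/(4N)$. Give $\kappa$ the color $j$ that maximizes $\xi_j\cdot\kappa$. This divides the quadrant into $N$ equal sectors. For each $R$, perturb the $\xi_j$ slightly to break ties, keeping their coordinates positive and changing no color off the dividing rays.

Counting lattice points in sectors shows that the resulting colorings $\gamma$ are balanced. Only $O(R^{3/2})$ pairs of nodes are at distance less than one, so $\mathcal E(\gamma)\le CR^{3/2}\log R$. Claim 9(a) gives
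$$V(\gamma)\ge\exp(-CR^{3/2}\log R).$$

With $d_j=\#S_j$, the determinant $\mathcal D_R$ is a trigonometric polynomial in the $2N$ variables $\pi x_i^j/L_i$, of degree $O(R^{3/2})$ in each. Expand the sines in (7) into exponentials. Every nonzero term is determined by a coloring $\gamma'$ and two signs for each node with $\lambda_\nu\ne0$. It is a multiple of $\exp(i\sum_j\theta_j\cdot x^j)$, where
$$\sum_j\xi_j\cdot\theta_j=\sum_{\lambda_\nu\ne0}\xi_{\gamma'(\nu)}\cdot(\pm\kappa_{\nu,1},\pm\kappa_{\nu,2}).$$
The right side is maximal only when all signs are positive and $\gamma'=\gamma$. The corresponding exponential thus arises from exactly one term and cannot cancel. Its coefficient has modulus $(2|\Omega|^{1/2})^{-2n_R}V(\gamma)$.

Claim 4 with $\eta=R^{-2}$ now gives $|\mathcal D_R|\ge\exp(-CR^{3/2}\log R)$ outside a subset of $\Omega^N$ of measure $O(R^{-1/2})$. These measures are summable over powers of two. So (D) holds almost everywhere, and Corollary 8 applies. ∎

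### C. Feedforward Parametrization

**Corollary 12.** *Let $b$ be optimal and $T>T_N$. There are kernels $\psi_1,\dots,\psi_N$ and $W_1,\dots,W_N$, smooth in time and supported in $(0,T)$, such that*
$$\alpha=\sum_i\psi_i*y_i,\qquad w=\sum_iW_i*y_i$$
*solves (1) for every smooth $y:\mathbb R\to\mathbb R^N$. Whenever $y\equiv a$ on $[t-T,t]$, we have $\alpha(t)=a$ and the state at time $t$ is exactly $z_a$.*

*Proof.* Let $\alpha^i$ steer $z_0$ to $z_{e_i}$ as in Definition 2(i), and let $w^i$ be the resulting motion, extended by constants. Take $\psi_i=\dot\alpha^i$ and $W_i=\dot w^i$. The assertions follow from linearity, time invariance, $\int\psi_i\,dt=e_i$ and $\int W_i\,dt=A^{-1}b_i$. ∎

## VI. Examples

*Circular and generic mirrors.* The eigenvalues of the clamped disk have multiplicity at most four [12]. For $N\ge4$, Theorem 10 therefore gives the exact threshold $\pi r^2/(2N)$ for generic localized actuators on a clamped disk of radius $r$. A generic smooth hinged plate has simple spectrum [13], and then the theorem is sharp for every $N$. For mass per unit area $\mu_0$ and flexural rigidity $D_0$, all times are multiplied by $\sqrt{\mu_0/D_0}$.

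*Exceptional placements.* In Theorem 11, "almost every" cannot be replaced by "every nondegenerate". Let $N=2$, let $x^1$ avoid all nodal lines, and let $x^2$ be the center. The second actuator misses every mode with $m_1$ or $m_2$ even. For the transition from $z_0$ to $z_{e_1}$, the first component of $\hat\psi$ equals one at zero and vanishes at three quarters of the frequencies. Jensen's formula, as in Lemma 1, gives $T_{\min}\ge3|\Omega|/8>T_2$.

*Rational rectangles.* Nondegeneracy cannot be dropped from Theorem 2. This follows from the classical sparsity of the values of a binary quadratic form.

**Proposition 13.** *On a hinged rectangle with $L_1^2/L_2^2\in\mathbb Q$, every array has $T_{\min}=0$.*

*Proof.* The frequencies are $\sigma(pm_1^2+qm_2^2)$ for some $\sigma>0$ and positive integers $p,q$. Let $\ell\nmid2pq$ be a prime modulo which $-pq$ is not a square. If $\ell$ divides $pm_1^2+qm_2^2$, then so does $\ell^2$. By Dirichlet's theorem, $\sum1/\ell$ over such primes diverges.

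Take finitely many of them and put $M=\prod\ell^2$. Let $\mathcal A\subset\{0,\dots,M-1\}$ consist of the residues $r$ such that $\ell\mid r$ implies $\ell^2\mid r$ for each chosen $\ell$. The density $\#\mathcal A/M=\prod(1-\ell^{-1}+\ell^{-2})$ can be made arbitrarily small. The entire function
$$z^{-1}\prod_{r\in\mathcal A}\sin\frac{\pi(z/\sigma-r)}M$$
is square integrable on $\mathbb R$, is nonzero at zero, and vanishes at every $\pm\omega_n$. Its exponential type is $\pi\#\mathcal A/(\sigma M)$. By the Paley-Wiener theorem, after normalizing, translating and taking a real part, we obtain a real $g\in L^2$ with arbitrarily short support, $\hat g(0)=1$ and $\hat g(\pm\omega_n)=0$. Then $\psi=(a'-a)g$ solves (6). ∎

## VII. Conclusion

For nondegenerate arrays, $|\Omega|/(2N)$ is a lower bound on the time needed for exact deformation of an undamped plate. It is the exact threshold for generic localized profiles whenever the multiplicities are at most $N$. It is also the exact threshold for almost all point actuators on hinged rectangles with irrational, non-Liouville squared aspect ratio.

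Three questions are left open. We do not decide controllability at the critical time itself, and we give no estimate of the control effort. For point actuators on other domains, Corollary 8 reduces optimality to condition (D), which we have not verified.

## VIII. Appendices

### A. Proof of Claim 4

For $m=1$, $P$ is a power of $z$ times a polynomial of degree at most $k$. There is $z_0$ on the unit circle with $|P(z_0)|\ge\beta$. If $z$ is on the circle at distance at least $\eta$ from each root $r$, then
$$|z_0-r|\le2+|z-r|\le3|z-r|/\eta.$$
Hence $|P(z)|\ge\beta(\eta/3)^k$. The excluded arcs have normalized measure at most $k\eta$.

For $m>1$, regard $P$ as a polynomial in the last variable. Apply the induction hypothesis to the coefficient containing the given term, and conclude by the case $m=1$ and Fubini's theorem. ∎

### B. Proof of Claim 5

Put $u_\nu=((\rho\zeta_\nu)^l)_{l\ge0}\in\ell^2$. Then $\Gamma_R^{1/2}$ is the norm of $\bigwedge_\nu(v_\nu\otimes u_\nu)$. Expanding each $v_\nu$ in the standard basis gives
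$$\Gamma_R^{1/2}\le\sum_\gamma\prod_\nu|v_{\nu,\gamma(\nu)}|\prod_{j=1}^N\Big\|\bigwedge_{\nu\in S_j}u_\nu\Big\|.$$
By Cauchy's determinant formula,
$$\Big\|\bigwedge_{\nu\in S}u_\nu\Big\|=(1-\rho^2)^{-\#S/2}\prod_{\{\mu,\nu\}\subset S}\frac{\rho|\zeta_\mu-\zeta_\nu|}{|1-\rho^2\zeta_\mu\bar\zeta_\nu|}.$$
Each fraction is a pseudohyperbolic distance, hence at most one. It is also at most
$$\frac{\rho h|\lambda_\mu-\lambda_\nu|}{1-\rho^2}=\frac{h|\lambda_\mu-\lambda_\nu|}{2\sinh h}\le|\lambda_\mu-\lambda_\nu|.$$
By (2), the term indexed by $\gamma$ is thus at most $(CR)^{3K/2}e^{-\mathcal E(\gamma)}$. There are $N^K$ colorings, and $K=O(R)$. ∎

### C. Proof of Claim 7

Define
$$r(z)=\sum_\nu\frac{c_\nu v_\nu}{z-\lambda_\nu},\qquad B(z)=\prod_{\nu\in\mathcal N_{R_{k+1}}}\frac{z-\lambda_\nu}{z-\lambda_\nu+4i}.$$
For $\operatorname{Im}z<0$ we have $r(z)=i\int_0^\infty f(t)e^{-izt}dt$. So on the line $\operatorname{Im}z=-2$ we have $|r|\le\|f\|_*$ and $|B|=1$. The function $Br$ is holomorphic on $\operatorname{Im}z\ge-2$ and tends to zero at infinity. The maximum principle gives $|Br|\le\|f\|_*$ there.

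On $\partial Q_k$, every node is at distance at least $1/R_k$. Each unit interval contains $O(R_k^{1/2})$ of the nodes in the product. Hence
$$\log\frac1{|B(z)|}\le\frac12\sum_{\nu\in\mathcal N_{R_{k+1}}}\log\Big(1+\frac{24}{|z-\lambda_\nu|^2}\Big)\le CR_k^{1/2}\log R_k.$$
Finally,
$$m[f_k](t)=\frac1{2\pi i}\oint_{\partial Q_k}m(z)r(z)e^{izt}dz.$$
The contour has length $O(R_k)$, and $|e^{izt}|\le e^t$ on it for $t\ge0$. The claim follows for large $R$. ∎

### D. Proof of Claim 9

(a) Let $U(\theta)=\log\max(|1-e^{i\theta}|,h)$. Its mean over the circle is nonnegative, and its total variation is $O(\log R)$. The number of points $\zeta_\nu$, $\nu\in S_j$, in any arc differs from its uniform share by $O(R^{1/2})$. Koksma's inequality [14, Ch. 2] gives, for each $\mu\in S_j$,
$$\sum_{\nu\in S_j\setminus\{\mu\}}U(h(\lambda_\mu-\lambda_\nu))\ge-CR^{1/2}\log R.$$
The omitted diagonal term is negative, so dropping it preserves the bound.

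Write $x=|\lambda_\mu-\lambda_\nu|$. If $x\ge2$, then $hx\in[2h,2\pi-2h]$, and so $\log|\zeta_\mu-\zeta_\nu|=U(hx)$. If $x<2$, then $|\zeta_\mu-\zeta_\nu|\ge2hx/\pi$ and $U(hx)\le\log(2h)$, so
$$\log|\zeta_\mu-\zeta_\nu|\ge U(hx)-\log\pi-\log^+(1/x).$$
There are $O(R^{3/2})$ pairs of the second kind. Summing over all pairs of the same color proves (a).

(b) The coloring is balanced by (4). Its energy is finite because equal frequencies receive different colors. We use the principle that evenly spread configurations minimize convex repulsive energies, familiar from Hubbard [15]. For $x\ge0$,
$$\log^+(1/x)=(1-x)_++\int_0^1(r-x)_+\,\frac{dr}{r^2}.$$
Moreover, $(r-|\lambda-\lambda'|)_+$ is the measure of the set of $s$ such that $[s,s+r]$ contains both $\lambda$ and $\lambda'$. The energy of the positive nodes is therefore an integral over intervals $J$, against a positive measure, of $\sum_j\binom{k_j(J)}2$. Here $k_j(J)$ counts the positive nodes of color $j$ in $J$.

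The positive nodes in $J$ have consecutive labels. For the cyclic coloring, the numbers $k_j(J)$ thus differ by at most one, which minimizes every integrand simultaneously. The same holds for the negative nodes. The remaining pairs involve opposite signs or a zero node. Only finitely many of them are at distance less than one, and none of the same color is at distance zero. They contribute $O(1)$. ∎

## References

[1] A. Badkoubeh, J. Zheng and G. Zhu, "Flatness-based deformation control of an Euler-Bernoulli beam with in-domain actuation," arXiv:1506.01434, 2015.

[2] T. Meurer, *Control of Higher-Dimensional PDEs: Flatness and Backstepping Designs*. Springer, 2013.

[3] A. Haraux and S. Jaffard, "Pointwise and spectral control of plate vibrations," *Rev. Mat. Iberoamericana*, vol. 7, pp. 1-24, 1991.

[4] A. Beurling and P. Malliavin, "On the closure of characters and the zeros of entire functions," *Acta Math.*, vol. 118, pp. 79-93, 1967.

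[5] S. A. Avdonin and S. A. Ivanov, *Families of Exponentials*. Cambridge University Press, 1995.

[6] A. Barhoumi, V. Komornik and M. Mehrenberger, "A vectorial Ingham-Beurling theorem," arXiv:0903.3361, 2009.

[7] G. Lebeau and L. Robbiano, "Contrôle exact de l'équation de la chaleur," *Comm. Partial Differential Equations*, vol. 20, pp. 335-356, 1995.

[8] Yu. Safarov and D. Vassiliev, *The Asymptotic Distribution of Eigenvalues of Partial Differential Operators*. American Mathematical Society, 1997.

[9] D. Jerison and G. Lebeau, "Nodal sets of sums of eigenfunctions," in *Harmonic Analysis and Partial Differential Equations*. University of Chicago Press, 1999, pp. 223-239.

[10] J. Le Rousseau and L. Robbiano, "Spectral inequality and resolvent estimate for the bi-Laplace operator," *J. Eur. Math. Soc.*, vol. 22, 2020; arXiv:1509.02098.

[11] B. R. Hunt, T. Sauer and J. A. Yorke, "Prevalence: a translation-invariant 'almost every' on infinite-dimensional spaces," *Bull. Amer. Math. Soc.*, vol. 27, pp. 217-238, 1992.

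[12] D. Mangoubi and D. Rosenblatt, "On multiplicity bounds for eigenvalues of the clamped round plate," arXiv:2411.07564, 2024.

[13] K. Uhlenbeck, "Generic properties of eigenfunctions," *Amer. J. Math.*, vol. 98, pp. 1059-1078, 1976.

[14] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*. Wiley, 1974.

[15] J. Hubbard, "Generalized Wigner lattices in one dimension and some applications to tetracyanoquinodimethane (TCNQ) salts," *Phys. Rev. B*, vol. 17, pp. 494-505, 1978.
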